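# Hardness of Learning Halfspaces from Multiple Sources under Near-Exponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the statistical benefit of pooling data from similar sources can be obtained in polynomial time. In our setting, $K$ sources label points from a common distribution, without noise, according to halfspaces in $d$ dimensions. Each source supplies $n$ examples, and $K$ and $n$ are bounded by arbitrary polynomials in $d$. We assume that Learning with Errors (LWE) in dimension $k$ is hard for circuits of size $2^{k^\beta}$, for every $\beta<1$. Fix $\delta\in(0,1)$ and let $r=\min\{1,d^{1-\delta}/n\}$. We prove that no polynomial-time learner, proper or not, can guarantee error below $(1/2-o(1))r$ on all input distributions, even when all disparities between sources are known to be at most $r\exp(-(\ln d)^{1-\delta})$. Given enough sources, pooled empirical risk minimization has error proportional to the disparity. An efficient learner, in the worst case, gains at most a factor $O(d^\delta\ln d)$ over discarding every source but its own. Under the same assumption, when $n\le d^{1-\delta}$ and no point is labeled twice, nearly identical sources cannot even be efficiently distinguished from unrelated ones.

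**Keywords:** multi-task learning, halfspaces, computational lower bounds

## 1. Introduction

We study the computational cost of learning from many similar sources. Imagine a mail provider that wants a linear spam filter for each of its subscribers. Every subscriber labels messages according to some halfspace, makes no mistakes, and agrees with every other subscriber almost everywhere. A subscriber who has labeled many more than $d$ messages can be served by linear programming. For the others, the provider would like to pool data. But the pooled sample need not be linearly separable, so linear programming no longer applies.

Crammer, Kearns and Wortman (2008) gave a statistical theory for this situation. If the *disparities*, or pairwise disagreement rates, are at most $\varepsilon$, then minimizing empirical error on enough pooled data gives error about $2\varepsilon$ or less. One example per source suffices. Their theorem requires exact minimization of the 0/1 loss, while their experiments with halfspaces use logistic regression. It is natural to ask whether any efficient algorithm achieves the guarantee.

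Our main result is a negative answer, assuming near-exponential hardness of LWE. Suppose that each source supplies $d^{1-\delta}$ examples and all disparities are at most $\exp(-(\ln d)^{1-\delta})$. Then no polynomial number of sources allows an efficient learner to guarantee error $0.49$ on all input distributions. The exponent of $d$ is optimal, since $O(d)$ examples let a source learn alone. The theorem also covers larger samples, and it holds even if many sources label the same points.

The closest earlier results concern label noise. Daniely (2016), under an assumption on random XOR formulas, and Tiegel (2023), under lattice assumptions, showed that agnostic learning of halfspaces is hard even when the best halfspace has error $\exp(-(\ln d)^{1-\delta})$. Diakonikolas et al. (2022) proved a related result for Massart noise from LWE. An efficient agnostic learner would solve our problem, so our theorem recovers the agnostic conclusion at the same noise level. The converse does not follow: our learner knows who labeled each example, and every labeler is exactly a halfspace.

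Work on multiple sources has been largely statistical (Ben-David et al., 2010; Mansour et al., 2021). Its impossibility theorems concern learners that do not know which sources are relevant (Hanneke and Kpotufe, 2022; Hanneke and Xu, 2026). On the computational side, Bairaktari et al. (2023) prove hardness of multi-task learning for a specially constructed class, and Deng and Qiao (2024) prove NP-hardness of an empirical minimization problem arising in collaborative learning. Ma et al. (2026) give algorithms and low-degree lower bounds for drifting halfspaces with label noise. In linear regression, grouping examples by source is a useful algorithmic resource (Jain et al., 2023). To our knowledge, no earlier result excludes efficient learning from polynomially many noise-free, nearby halfspaces.

Section 2 defines the model and the assumption. Section 3 states the lower bound and derives it from an unconditional construction, which is given in Section 4. Section 5 treats purchased labels and regression, and Section 6 treats testing the disparities. Section 7 describes the limits of the results.

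## 2. Learning Model and Hardness Assumption

Inputs lie in $\{0,1\}^d$, labels are $\pm1$, and a halfspace is a function $x\mapsto\operatorname{sign}(w\cdot x)$. An *instance* consists of an input distribution $P$ and halfspaces $f_1,\dots,f_K$. Write $e(g,h)=\Pr_{x\sim P}[g(x)\ne h(x)]$. The instance *has disparity $\varepsilon$* if $e(f_i,f_j)\le\varepsilon$ for all $i,j$.

A *design* consists of an integer $N$ and sets $I_1,\dots,I_K\subseteq[N]$ of size $n$. After the design is fixed, points $x_1,\dots,x_N$ are drawn independently from $P$, and source $i$ labels the points indexed by $I_i$. Disjoint sets give the model of Crammer et al. (2008). Overlapping sets give commonly labeled points, and indices in no set give unlabeled data.

The learner receives the design, the points, each source's labels, and the disparity bound. It outputs an arbitrary Boolean circuit $h$, and its *error* is $\mathrm E[e(f_1,h)]$. It may be randomized, and it is *efficient* if it runs in time polynomial in $d$, $K$ and $N$.

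We use two benchmarks. Finding a halfspace consistent with the first source alone is efficient, and has error

$$O\big(\min\{1,\ d\ln(2n)/n\}\big) \tag{1}$$

(Blumer et al., 1989). With disjoint samples, minimizing the pooled empirical error has error at most

$$2\varepsilon+O\Big(\sqrt{d\ln(2Kn)/(Kn)}\Big), \tag{2}$$

by Theorem 3 and Lemma 4 of Crammer et al. (2008).

An *LWE sample* (Regev, 2009) with secret $s^*\in\mathbb Z_q^k$ is a pair $(a,b)$, where $a$ is uniform in $\mathbb Z_q^k$ and $b=a\cdot s^*+\nu \bmod q$. The integer noise $\nu$ is drawn independently from a distribution $\chi$. The secret is uniform and is shared by all samples.

**Assumption 1** *There are a polynomially bounded modulus $q=q(k)\equiv2\pmod4$ and noise distributions $\chi=\chi_k$ with $\Pr[|\nu|\ge q/4]\le2^{-k}$ such that the following holds. For every $\beta<1$ and all sufficiently large $k$, no circuit of size $2^{k^\beta}$ distinguishes a sequence of LWE samples from a sequence of uniform pairs with advantage $2^{-k^\beta}$.*

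One may take $q=4k^2+2$ and discrete Gaussian noise whose width is a large multiple of $\sqrt k$. This is an instance of the assumption of Diakonikolas et al. (2022), stated here for circuits.

## 3. A General Lower Bound for Multiple Sources

Throughout, let $\varepsilon_\delta=\exp(-(\ln d)^{1-\delta})$.

**Theorem 2** *Suppose Assumption 1 holds. Fix $\delta\in(0,1)$, $C\ge1$, and an efficient learner. Let $d$ be sufficiently large, take any design with $K,n,N\le d^C$, and put $r=\min\{1,d^{1-\delta}/n\}$. Then there is an instance with disparity $r\varepsilon_\delta$ on which the learner's error is at least*

$$r\left(\tfrac12-d^{-\delta/3}\right).$$

Let us compare this with the benchmarks. With $K=d^2n$ disjoint samples, (2) is at most $3r\varepsilon_\delta$ for large $d$. The data therefore determine the target far more accurately than the efficient learner predicts it. On the other hand, (1) is within a factor $O(d^\delta\ln d)$ of the lower bound, and it uses only one source.

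There is an obstacle to proving this by the usual method, which makes the labels look independent of the inputs. Suppose $P$ is uniform on a finite spanning set in general position. Forster (2002) gives an invertible matrix $G$ such that $\psi(x)=Gx/\|Gx\|$ satisfies $\mathrm E[\psi\psi^\top]=I/d$. Any halfspace $f$ equals $\operatorname{sign}(w\cdot\psi)$ for a unit vector $w$, so $\|\mathrm E[f\psi]\|\ge\mathrm E|w\cdot\psi|\ge1/d$. Two examples from the same source therefore satisfy

$$\mathrm E\big[yy'\,\psi(x)\cdot\psi(x')\big]\ge1/d^2 .$$

This signal is positive for every source, so it cannot cancel across sources. Our construction allows visible correlations within a source, but makes them almost independent of the secret.

For $q\equiv2\pmod 4$, $s\in\mathbb Z_q^\ell$ and $z\in\{0,1\}^\ell$, define

$$F_s(z)=\operatorname{sign}\cos(2\pi\, s\cdot z/q).$$

Every multiple of $1/q$ is at distance at least $1/(2q)$ from the odd multiples of $1/4$. Hence the cosine has magnitude at least $\sin(\pi/q)\ge2/q$. Adding $q/2$ to $s\cdot z$ reverses its sign.

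Our sources will agree with $F_s$ outside small random sets, which we call *masks*. The masks lie in an enlarged domain $\Omega=\{0,1\}^\ell\times[\ell]^T$, whose points we write as $(z,v)$.

**Definition 3** *A list of points $(z^j,v^j)\in\Omega$ is **generic** if, for each $j$:*

1. *some coordinate $i$ has $z^j_i=1$ and $z^{j'}_i=0$ for all $j'\ne j$;*
2. *at least $T/2$ coordinates $m$ have $v^j_m\ne v^{j'}_m$ for all $j'\ne j$.*

**Theorem 4** *Fix constants $J,B\ge1$ and $0<\eta\le\kappa\le1/10$. Let $\ell$ be sufficiently large, let $q\le\ell^B$ with $q\equiv2\pmod4$, and put*

$$T=\lceil\ell^{1-\eta}\rceil,\qquad \zeta=\ell^{-\kappa T/3}.$$

*There are a map $\phi:\Omega\to\{0,1\}^{d_0}$ with $d_0\le\ell^{222\eta T}$, and for each $s\in\mathbb Z_q^\ell$ a random mask $\mathcal M_s\subseteq\Omega$, with the following properties.*

*(a) Each point belongs to $\mathcal M_s$ with probability at most $\exp(-\ell^{1-6\kappa})$.*

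*(b) For every outcome of $\mathcal M_s$ and every $\sigma\in\{\pm1\}$, the function equal to $\sigma$ on $\mathcal M_s$ and to $F_s(z)$ elsewhere has the form $\operatorname{sign}(w\cdot\phi(z,v))$, with $w\cdot\phi$ nowhere zero.*

*(c) On any generic list of at most $J$ points, the distributions of the membership patterns in $\mathcal M_s$ and in $\mathcal M_0$ are within total variation distance $\zeta$.*

*(d) The map $\phi$ is computable in time polynomial in $d_0$ and $\ell$. Except with probability $2^{-\ell}$, membership in $\mathcal M_0$ is decided by a circuit of size polynomial in $\ell$.*

The relation between $d_0$ and $\zeta$ is what matters. When $\eta$ is much smaller than $\kappa$, the dependence of the mask patterns on $s$ is below any prescribed inverse power of the dimension.

**Lemma 5** *With the parameters of Theorem 4, draw at most $J$ independent points, each with $v$ uniform and with the last $\lceil\ell/2\rceil$ bits of $z$ uniform. For large $\ell$, the list is generic except with probability $\zeta$.*

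**Proof:** The first condition fails with probability at most $J(1-2^{-J})^{\ell/2}$. The second fails with probability at most $J2^T(J/\ell)^{T/2}$. Since $T\ln\ell=o(\ell)$, both bounds are $o(\ell^{-T/3})$. ■

**Proof:** (Theorem 2) Suppose that the learner has error less than $r(1/2-d^{-\delta/3})$ on every instance with disparity $r\varepsilon_\delta$. We build a circuit that violates Assumption 1. All estimates below are for sufficiently large $d$.

*Parameters.* Let $\kappa=\delta/12$ and fix an integer $J\ge2(C+4)/\delta$. For a constant $\eta\le\kappa$, let $\ell$ be the largest integer with $\ell^{222\eta T}\le d^{\delta/4}$. Then $\ell^T=d^{\delta/(888\eta)-o(1)}$, so we can choose $\eta$ small enough that

$$\zeta\le d^{-(C+1)J-3}. \tag{3}$$

We have $\ln d=\ell^{1-\eta+o(1)}$. In particular $\ell\ge\ln d$, so the probability in Theorem 4(a) is at most $\varepsilon_\delta/4$.

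Use LWE in dimension $k=\lfloor\ell/\ln^2\ell\rfloor$. Then $q$ is polynomially bounded in $\ell$, and a sample can be written in at most $\ell/2$ bits. Every fixed power of $d$ is eventually below $2^{k^\beta}$, where $\beta=1-\eta/2$.

*The input distribution.* Given a pair $(a,b)$, draw a uniform sign $y$. Let $b'=b$ if $y=1$, and $b'=b+q/2\bmod q$ otherwise. Let $z$ consist of the binary expansions of the entries of $(a,b')$, padded to length $\ell$ with uniform bits. Draw $v$ uniformly.

For each secret $s^*$ there is a vector $s\in\mathbb Z_q^\ell$, zero on the padding, such that $s\cdot z\equiv b'-a\cdot s^*\pmod q$. If $(a,b)$ is an LWE sample, then $F_s(z)=y$ except with probability $2^{-k}$. If $(a,b)$ is uniform, then $y$ is independent of $(z,v)$.

Let $M=\lfloor d^{1-\delta/2}\rfloor$. Reserve $M$ disjoint blocks of $d_0$ coordinates, called *cells*, and one further coordinate. This is possible because $Md_0+1\le d$. A *live* point is obtained by choosing a uniform cell, writing $\phi(z,v)$ in it, and writing zero elsewhere. The distribution $P$ produces a live point from a fresh LWE sample with probability $r$. Otherwise it produces the unit vector on the further coordinate, which all sources label $+1$.

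*The sources.* Independently for each source $i$ and cell $u$, draw a copy of $\mathcal M_s$ and a uniform sign $\sigma_{i,u}$. In cell $u$, give $f_i$ the weights from Theorem 4(b). This defines a halfspace in $d$ dimensions.

Given $s$, the probability that a live point is masked by source $i$ is an average of $M$ independent variables in $[0,1]$, each with mean at most $\varepsilon_\delta/4$. By Hoeffding's inequality, all $K$ averages are at most $\varepsilon_\delta/2$, except with probability $K\exp(-M\varepsilon_\delta^2/8)\le1/d$. Two sources can disagree only where one of them is masked. Thus the instance has disparity $r\varepsilon_\delta$ except with probability $1/d$.

In the *real experiment*, we draw $s^*$ and the sources, run the learner, and draw an independent live test point $x_0$. The experiment accepts if $h(x_0)\ne f_1(x_0)$. By our supposition,

$$\Pr[\text{the real experiment accepts}]\le\tfrac12-d^{-\delta/3}+1/d. \tag{4}$$

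*The simulation.* Given $N+1$ pairs $(a,b)$, construct the training points and the test point as above. Draw the signs $\sigma_{i,u}$ as before, but draw every mask as a copy of $\mathcal M_0$. Source $i$ labels a live point in cell $u$ by $\sigma_{i,u}$ if the point is in its mask, and by the point's sign $y$ otherwise. Run the learner, and accept if $h(x_0)$ differs from the simulated label of source 1. The simulation does not use the secret.

Suppose first that the pairs are LWE samples. Since $rn/M\le2d^{-\delta/2}$, the probability that some source has $J$ or more training points in one cell is at most

$$KM(rn/M)^J\le2^Jd^{-3}.$$

Outside this event, each source labels a list of at most $J$ points in each cell, counting the test point. By Lemma 5, all these lists are generic except with probability $KM\zeta$. Also, $y=F_s(z)$ at every live point except with probability $(N+1)2^{-k}$.

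Condition on the secret, the points and all signs, and suppose that none of these failures occurs. The two experiments then compute the same function of the mask patterns. The patterns are independent across sources and cells, so Theorem 4(c) bounds the distance between their joint distributions by $KM\zeta$. By (3), the four error terms sum to at most $1/d$. Combining this with (4),

$$\Pr[\text{the simulation accepts on LWE samples}]\le\tfrac12-d^{-\delta/3}+2/d.$$

Now suppose that the pairs are uniform. With probability at least $1-rn/M$, the cell $u$ of the test point contains no training point of source 1. On this event, condition on all points, masks, training labels and coins of the learner. Both $\sigma_{1,u}$ and the test point's sign $y$ remain uniform, and the conditioning determines which of them is the test label. Hence

$$\Pr[\text{the simulation accepts on uniform pairs}]\ge\tfrac12-d^{-\delta/2}.$$

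*Conclusion.* The simulation has distinguishing advantage at least $2/d$. By Theorem 4(d), all its masks have small circuits except with probability $KM2^{-\ell}\le1/d$. Its random choices are independent of the given pairs, so we can fix them to obtain a circuit of size polynomial in $d$ with advantage at least $1/d$. This contradicts Assumption 1. ■

## 4. Construction of the Masks

We now prove Theorem 4. Approximating a periodic function by a polynomial on a bounded window is the method of Daniely (2016), Diakonikolas et al. (2022) and Tiegel (2023). Randomizing the polynomial so that each input is rarely misclassified is the idea behind probabilistic polynomials (see Alman and Williams, 2015). Our additional task is to hide the secret from someone who sees which inputs fall outside the window.

### 4.1 Band-Limited Coefficients

We add a random integer to each coefficient $s_i/q$. This leaves $F_s$ unchanged. We choose the integers so that the low frequencies of each coefficient's distribution do not depend on $s_i$ at all.

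**Lemma 6** *For each $\gamma\in(0,1)$ there is a constant $A$ with the following property. For every $\omega\in(0,1/2]$ there are mean-zero distributions $\mu_\theta$ on $\theta+\mathbb Z$, one for each real $\theta$, whose characteristic functions $\hat\mu_\theta(\xi)=\mathrm E_{c\sim\mu_\theta}e^{2\pi\mathrm ic\xi}$ satisfy:*

*(i) $\hat\mu_\theta(\xi)=0$ if $\xi$ is at distance at least $\omega$ from $\mathbb Z$;*

*(ii) $\hat\mu_\theta(\xi)$ does not depend on $\theta$ if $|\xi|\le1/2$.*

*Moreover, for $c\sim\mu_\theta$ and $Y=\omega c$,*

*(iii) $\mathrm E\big[(1+Y^2)e^{|Y|^\gamma/2}\big]\le A$.*

The proof, in Appendix A, uses a kernel due to Ingham (1934). The underlying principle is the quantization theorem of Widrow (see Widrow et al., 1996). Lattice cryptography uses an approximate version with discrete Gaussians (Micciancio and Regev, 2007; Agrawal et al., 2013). The exact version lets us keep the coefficients small.

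Set $\omega=\ell^{-\kappa}$ and $\gamma=1-4\kappa$. Draw independent coefficients $c_i\sim\mu_{s_i/q}$ for $i\in[\ell]$. Draw tables $U_1,\dots,U_T$ indexed by $[\ell]$, with all entries independent and uniform on $\{0,1/q,\dots,(q-1)/q\}$. For $(z,v)\in\Omega$, let

$$t=c\cdot z,\qquad \tilde t=t+\sum_{m=1}^TU_m(v_m),$$

and define

$$\mathcal M_s=\{(z,v):|\tilde t|>2T\}.$$

The added sum is a dither in the sense of Gray and Stockham (1993). Both $t$ and $\tilde t$ are multiples of $1/q$. We have $|t-\tilde t|\le T$ and $F_s(z)=\operatorname{sign}\cos(2\pi t)$.

**Lemma 7** *For large $\ell$ and all $s$ and $z$, $\Pr[|c\cdot z|>T]\le\exp(-\ell^{1-6\kappa})$.*

The proof is also in Appendix A. A masked point has $|t|>T$, so Lemma 7 gives part (a).

### 4.2 Representation by Halfspaces

We join two polynomials using the rational approximation of Newman (1964), in the manner of Beigel et al. (1995).

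**Proof:** (Theorem 4, parts (b) and (d)) Let $p$ be the Taylor polynomial of $\cos(2\pi t)$ of degree $110T$. On $|t|\le3T$ its error is at most $(6\pi e/110)^{110T}$, which is at most $1/q$ for large $\ell$. At every unmasked point we have $|t|\le3T$, and therefore

$$\operatorname{sign}p(t)=F_s(z),\qquad 1/q\le|p(t)|\le2.$$

Put $\tau=2q^2(4T^2-\tilde t^{\,2})+1$ and $\Lambda=\lceil\log_2(8q^2T^2+1)\rceil$. Since $q\tilde t$ is an integer, unmasked points have $1\le\tau\le2^\Lambda$ and masked points have $\tau\le-1$. Define

$$R(\tau)=\prod_{j=0}^{\Lambda}(2^j+\tau)^{2\Lambda},\qquad Q=R(\tau)\,p(t)+\sigma R(-\tau)\big(1+p(t)^2\big).$$

At an unmasked point, every ratio $|2^j-\tau|/(2^j+\tau)$ is at most 1. The ratio with $2^j\le\tau<2^{j+1}$ is at most $1/3$. Thus the second term of $Q$ has magnitude at most $5\cdot9^{-\Lambda}R(\tau)<R(\tau)/q$, and $\operatorname{sign}Q=F_s(z)$.

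At a masked point, $R(-\tau)>R(\tau)\ge0$ and $1+p^2>|p|$. Thus $\operatorname{sign}Q=\sigma$. In both cases $Q\ne0$.

Regard $Q$ as a multilinear polynomial in the bits of $z$ and the $T\ell$ indicators $\mathbf 1[v_m=j]$. Since $\Lambda=O(\ln\ell)$, its degree in the indicators is $O(\ln^2\ell)$. Its degree in $z$ is at most $220T+O(\ln^2\ell)\le221T$. Let $\phi$ list all monomials obeying these two degree bounds. Their number is at most

$$\left(\frac{e\ell}{221T}\right)^{221T}(T\ell+1)^{O(\ln^2\ell)}\le\ell^{222\eta T}.$$

This proves (b) and the claims about $\phi$.

Finally, when $s=0$ the coefficients $c_i$ are integers. By Lemma 6(iii) and Chebyshev's inequality, they all have magnitude at most $2^\ell$, except with probability $A\ell\omega^{-2}4^{-\ell}\le2^{-\ell}$. Testing membership then requires only table lookups and arithmetic on $O(\ell)$-bit numbers. This proves (d). ■

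### 4.3 Hiding the Secret

**Proof:** (Theorem 4, part (c)) Fix a generic list of $J'\le J$ points. The vector $(\tilde t^{\,1},\dots,\tilde t^{\,J'})$ has characteristic function

$$\Phi_s(\xi)=\Psi(\xi)\prod_{i=1}^\ell\hat\mu_{s_i/q}\Big(\sum_j\xi_jz_i^j\Big),$$

where $\Psi$ is the contribution of the tables and does not depend on $s$. We claim that

$$|\Phi_s(\xi)-\Phi_0(\xi)|\le2(\pi\omega)^{T/2}\qquad\text{for all }\xi\in[-q/2,q/2]^{J'}. \tag{5}$$

Take $\ell$ large enough that $J\omega\le1/2$ and $\pi\omega\le1$. There are three cases.

*Case 1: some $\xi_j$ is at distance at least $\omega$ from $\mathbb Z$.* By the first condition of genericity, one factor in the product is $\hat\mu_{s_i/q}(\xi_j)$. It vanishes by Lemma 6(i), whatever $s$ is.

*Case 2: every $|\xi_j|$ is less than $\omega$.* All arguments in the product have magnitude at most $1/2$. Lemma 6(ii) gives $\Phi_s(\xi)=\Phi_0(\xi)$.

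*Case 3: some $\xi_j$ is within $\omega$ of a nonzero integer.* By the second condition of genericity, at least $T/2$ table entries are used by point $j$ alone. Each contributes to $\Psi$ a factor of magnitude

$$\frac{|\sin\pi\xi_j|}{q\,|\sin(\pi\xi_j/q)|}\le\frac{\pi\omega}{2|\xi_j|}\le\pi\omega .$$

All other factors have magnitude at most 1. So $|\Phi_s(\xi)|\le(\pi\omega)^{T/2}$ for every $s$, and (5) follows.

For any $x\in(\frac1q\mathbb Z)^{J'}$, the probability that the vector equals $x$ is the average of $\Phi_s(\xi)e^{-2\pi\mathrm i\xi\cdot x}$ over the cube in (5). Replacing $s$ by $0$ therefore changes it by at most $2(\pi\omega)^{T/2}$. The event that no point of the list is masked consists of $(4Tq+1)^{J'}$ values of $x$.

The same reasoning applies to every sublist, because sublists of generic lists are generic. By inclusion and exclusion, the probability of each membership pattern is a signed sum of at most $2^J$ probabilities that a sublist is unmasked. There are at most $2^J$ patterns. The total variation distance is thus at most

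$$2\cdot4^J(4Tq+1)^J\big(\pi\ell^{-\kappa}\big)^{T/2},$$

which is at most $\ell^{-\kappa T/3}$ for large $\ell$. ■

## 5. Purchased Labels and Regression

### 5.1 Adaptive Label Requests

Suppose that the learner first sees all $N$ points, and then adaptively chooses which sources label which points. Awasthi, Blum, Haghtalab and Mansour (2017) show that a constant number of requests per labeler suffices for efficient learning when a clear majority of the labelers are perfect. They observe that nearly perfect labelers make the problem as hard as agnostic learning, since all of them might follow one function outside the class. The next theorem gives hardness when every labeler belongs to the class.

**Theorem 8** *Suppose Assumption 1 holds. Fix $\delta\in(0,1)$, $C\ge1$, a constant $n$, and an efficient learner that makes at most $n$ adaptive requests to each source. For all large $d$ and all $K,N\le d^C$, there is an instance with disparity $\varepsilon_\delta$ on which its error is at least $1/2-d^{-\delta/3}$.*

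**Proof:** Use the construction in Theorem 2 with $r=1$, taking also $J\ge n+1$. By Lemma 5 and (3), all lists of at most $J$ of the $N+1$ points are generic, except with probability $(N+2)^J\zeta\le d^{-3}$. Condition on the secret and on such points.

Replace the masks $\mathcal M_s$ by $\mathcal M_0$ one source at a time. With all other randomness fixed, the experiment is a decision tree of depth at most $J$ in the mask memberships of that source. Each leaf specifies a pattern on at most $J$ fixed points, lying in at most $J$ cells. By Theorem 4(c), its probability changes by at most $J\zeta$. The total change over all leaves and sources is at most $K2^JJ\zeta$.

As before, $y=F_s(z)$ at every point except with probability $(N+1)2^{-k}$. So the real experiment and the simulation on LWE samples again differ by at most $1/d$. On uniform pairs, the test point's cell contains no point requested from source 1 with probability at least $1-n/M$. The rest of the proof is unchanged. ■

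### 5.2 Regression

Now let each source be a linear function clipped to $[-1,1]$, and measure both error and disparity by squared loss.

**Corollary 9** *Under Assumption 1, and with the parameters of Theorem 2, every efficient learner has expected squared loss at least $r(1/2-d^{-\delta/3})$ on some instance with disparity $4r\varepsilon_\delta$.*

**Proof:** In the instances above, $w\cdot x$ is nonzero on the finite support of $P$. After scaling $w$, clipping agrees there with taking the sign. A disagreement between two sources costs 4. A prediction whose sign is wrong costs at least 1. Apply the proof of Theorem 2 to the sign of the learner's output. ■

## 6. Testing the Disparity Matrix

Crammer et al. (2008) note that $O(\ln K)$ commonly labeled points determine all disparities to constant accuracy. We show that without such points, even a very coarse version of this task is hard. Call an instance *close* if it has disparity $\varepsilon_\delta$. Call it *unrelated* if $|e(f_i,f_j)-1/2|\le\varepsilon_\delta$ for all $i\ne j$.

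**Theorem 10** *Suppose Assumption 1 holds. Fix $\delta\in(0,1)$, $C\ge1$, and an efficient test. Let $d$ be sufficiently large, and take a design with disjoint sets, $2\le K\le d^C$, $N\le d^C$ and $n\le d^{1-\delta}$. Then the test cannot both accept every close instance and reject every unrelated instance with probability at least $2/3$.*

**Proof:** Use the simulation from Theorem 2, with $r=1$ and no test point. We have shown that on LWE samples its output is within distance $2/d$ of data from a random close instance. We show that on uniform pairs its output is within distance $o(1)$ of data from a random unrelated instance.

Let $P$ be the distribution of a live point built from a uniform pair. For each source and each cell, draw a separate uniform $s\in\mathbb Z_q^\ell$, a mask $\mathcal M_s$ and a uniform sign. Define the halfspaces by Theorem 4(b).

If $z\ne0$, then $F_s(z)$ is a uniform sign. So a source's label at a fixed point with $z\ne0$ has expectation of magnitude at most $\varepsilon_\delta/4$. Also $\Pr[z=0]\le2^{-\ell/2}$. Hence the expected disagreement of two sources within a cell is within $\varepsilon_\delta/2$ of $1/2$. Hoeffding's inequality over the cells shows that the instance is unrelated, except with probability $2K^2\exp(-M\varepsilon_\delta^2/2)$.

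As before, with probability $1-o(1)$ each source labels a generic list of at most $J$ points in each cell. Conditional on the points and secrets, replacing all masks by copies of $\mathcal M_0$ costs at most $KM\zeta$ in total variation. By the first condition of genericity, the values $s\cdot z^j$ on each list are independent and uniform in $\mathbb Z_q$. The signs $F_s(z^j)$ are therefore independent and uniform. Since no point is labeled by two sources, this is exactly the simulation on uniform pairs.

A successful test would thus distinguish LWE samples from uniform pairs with advantage $1/3-o(1)$. Fixing the random choices as in Theorem 2 contradicts Assumption 1. ■

This obstacle is computational. When $K\ge d^2$, uniform convergence shows that the least pooled empirical error is $o(1)$ on close instances, with high probability. On unrelated instances it is $1/2-o(1)$, because the average of the $f_i$ has squared $L_2(P)$ norm at most $1/K+2\varepsilon_\delta$.

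## 7. Limits of the Results

Our lower bounds are conditional on Assumption 1, and they concern worst-case input distributions with no margin assumption. Under isotropic log-concave inputs, halfspaces through the origin can be learned efficiently with error proportional to the noise rate (Awasthi, Balcan and Long, 2017), so pooling is useful there.

Three questions are left open. We do not treat disparities that are smaller than $r$ by a fixed power of $d$. We do not determine whether the factor $d^\delta$ between Theorem 2 and (1) can be removed. Finally, Theorem 8 allows only a constant number of adaptive requests per source, since a learner with a large budget could concentrate its requests in one cell.

## Appendix A. Proofs of Lemmas 6 and 7

**Proof:** (Lemma 6) Choose $\gamma'\in(\gamma,1)$, and let $\alpha_j=\alpha j^{-1/\gamma'}$, where $\alpha$ is chosen so that $\sum_{j\ge1}\alpha_j=1$. Let

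$$g(x)=\prod_{j\ge1}\left(\frac{\sin\pi\alpha_jx}{\pi\alpha_jx}\right)^2 .$$

This is the characteristic function of a sum of independent uniform variables, two on each interval $[-\alpha_j/2,\alpha_j/2]$. The sum lies in $[-1,1]$.

The function $g$ is even, continuous and nonnegative, with $g(0)=1$. All its factors are at most 1, and at least $\lfloor(\pi\alpha|x|/e)^{\gamma'}\rfloor$ of them are at most $e^{-2}$. Hence $\rho=g/\int g$ is a probability density with $\rho(x)=O(e^{-|x|^\gamma})$. By Fourier inversion, $\hat\rho$ is proportional to the continuous density of the sum. It is therefore even and vanishes outside $(-1,1)$.

Give each $c\in\theta+\mathbb Z$ the mass $\omega\rho(\omega c)$. The decay of $\rho$ and the compact support of $\hat\rho$ justify Poisson summation, which gives

$$\hat\mu_\theta(\xi)=\sum_{m\in\mathbb Z}e^{2\pi\mathrm im\theta}\,\hat\rho\left(\frac{\xi-m}{\omega}\right).$$

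This proves (i). For $|\xi|\le1/2$ only the term $m=0$ remains, which proves (ii). That term is even and equals 1 at zero, so $\mu_\theta$ has total mass 1 and mean zero.

Each unit interval contains at most $2/\omega$ possible values of $Y$, and a value $y$ has mass $O(\omega e^{-|y|^\gamma})$. Summing over unit intervals proves (iii), with a constant independent of $\omega$ and $\theta$. ■

**Proof:** (Lemma 7) Let $Y_i=\omega c_i$ and $L=\omega T\ge\ell^{1-2\kappa}$. Put $Y_i'=\min\{Y_i,L\}$ and $\lambda=L^{\gamma-1}/2$. Then $\mathrm EY_i'\le0$, $|Y_i'|\le|Y_i|$, and $\lambda Y_i'\le|Y_i|^\gamma/2$. The inequality $e^x\le1+x+\frac12x^2e^{\max\{x,0\}}$ and Lemma 6(iii) give

$$\mathrm Ee^{\lambda Y_i'}\le e^{A\lambda^2}.$$

Lemma 6(iii) also gives $\Pr[Y_i>L]\le Ae^{-L^\gamma/2}$. By a union bound and Markov's inequality,

$$\Pr\Big[\sum_iz_iY_i>L\Big]\le A\ell e^{-L^\gamma/2}+\exp\left(-\frac{L^\gamma}2+\frac{A\ell L^{2\gamma-2}}4\right).$$

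Since $(1-2\kappa)(1+4\kappa)>1$, we have $L^{2-\gamma}\ge A\ell$ for large $\ell$. The right side is then at most $(A\ell+1)e^{-L^\gamma/4}$. The same argument applies to $-Y_i$. Finally, $L^\gamma\ge\ell^{1-6\kappa+8\kappa^2}$, so the two tails together are at most $\exp(-\ell^{1-6\kappa})$ for large $\ell$. ■
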